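\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf I}

\title{Bracketing Entropy Characterizes Online Meta-Learning\\ in Adversarial Multi-Armed Bandits}
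\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner plays a sequence of adversarial multi-armed bandit episodes and hopes to profit from their similarity.
Earlier work gives regret upper bounds for particular notions of similarity, such as low entropy of the best arms, and often requires a gap.
We let the similarity be an arbitrary class of best-arm sequences and assume no gap.
In the model with a baseline arm and an adversary that fixes each episode's losses when the episode begins, we determine the minimax regret of \emph{every} class up to logarithmic factors.
The answer is an explicit function of bracketing entropy, which counts the sequences of shortlists needed to cover the class.
The algorithm learns shortlists without identifying best arms.
The lower bound extracts a small family of shortlists from any learner with small regret.
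For fully oblivious adversaries we obtain a necessary and sufficient condition for meta-learning to save a polynomial factor.
\end{abstract}

\section{Introduction}

In online-within-online meta-learning \cite{khodak2019,denevi2019} a learner faces $S$ tasks (episodes) of $T$ rounds each, and competes with the best fixed decision of each task.
Osadchiy, Levy and Meir \cite{osadchiy2022} and Balcan et al.\ \cite{balcan2022} brought this model to the adversarial multi-armed bandit (MAB).
With $d$ arms, restarting an optimal bandit algorithm in every episode gives regret $O(S\sqrt{dT})$ \cite{audibert2009}.
The meta-learner of \cite{osadchiy2022} does better when the empirical distribution of the best arms has low Tsallis entropy, provided that a gap makes each best arm identifiable.

Low entropy is one of many ways in which tasks can be related.
The best arms may also change slowly, follow a seasonal pattern, or be partly predictable from task descriptors.
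Each such assumption says that the sequence of best arms belongs to some class $\cU\subseteq[d]^S$.
The basic question is which classes can be exploited under bandit feedback, and at what rate.

We answer this question for all classes at once.
Call a pair (episode, arm) a \emph{cell}, and call a set of cells a \emph{bracket}, so that a bracket is a shortlist of arms for each episode.
Let $H_A(w,m)$ be the logarithm of the number of brackets of size at most $w$ needed to cover every sequence of $\cU$ inside a region $A$, up to $m$ cells.
We prove that the minimax regret equals, up to factors logarithmic in $S$, $d$ and $T$,
\[
\cC(\cU)=\max_{\sqrt T\le g\le T}\ \min_{\text{partitions }\cP}\ \sum_{A\in\cP}\ \min_{w,m}
\Big\{\frac{Tw}{g}+gm+\sqrt{T\,|A|\,H_A(w,m)}\Big\},
\]
where $\cP$ ranges over partitions of the cells.
There is no gap assumption and no restriction on $\cU$, $S$, $d$ or $T$.

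The matching lower bound uses two features of the model.
The comparator may use a fixed baseline arm in any episode.
The adversary, as in \cite{khodak2023}, may react to earlier episodes.
The upper bound holds with or without these features.
For the fully oblivious adversary of \cite{osadchiy2022} we prove a lower bound that is polynomially related to the upper bound.
It shows that a polynomial saving over $S\sqrt{dT}$ is possible exactly when $\cU$ can be covered by few sequences of short lists.

Two special cases illustrate the result.
If the best arms have empirical distribution $\psi$, our algorithm has regret $\tilde O(S\sqrt T\sum_i\sqrt{\psi_i}+d\sqrt{ST})$, with no gap and no knowledge of $\psi$.
Now suppose that only $\sqrt d$ unknown arms are ever best, and that the best arm changes once every $\sqrt d$ episodes.
A learner that is told the good arms pays $\tilde O(\sqrt T)$ per episode.
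Every meta-learner pays $\tilde\Omega(d^{1/4}\sqrt T)$ per episode.
Thus a structure can be useful when known, and have a short description, and still remain unlearnable after any polynomial number of episodes.

\section{Related work}

The meta-learners of \cite{osadchiy2022,balcan2022} tune the initialization and step size of mirror descent, following \cite{khodak2019}.
The two works were merged and strengthened by Khodak et al.\ \cite{khodak2023}.
Their bounds depend on the entropy of the \emph{estimated} best arms, or on that of the true best arms under a gap assumption.
Azizi et al.\ \cite{azizi2022} compete with the best set of $k$ arms without a gap, through online submodular maximization.
Their overhead is of order $S^{2/3}T$, which is linear in the episode length.
Li et al.\ \cite{li2026} treat adversarial linear contextual bandits.
A related line of work tracks a small set of actions when the task boundaries are unknown \cite{bousquet2002,zheng2019}.
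Each of these works concerns a specific form of similarity.

General complexity measures for adversarial bandit problems include the decision-estimation coefficient \cite{foster2022} and the convexified maximin volume \cite{hanneke2026}.
The first leaves a gap between upper and lower bounds that grows with the log-cardinality of the comparator class, which here can be as large as $S\log d$.
The second characterizes learnability rather than the rate.
Bracketing entropy is classical in empirical process theory \cite{vdv1996}, and online prediction with lists is studied in \cite{moran2023}.

Our algorithm uses several known ideas.
The trade-off between a cost $T/g$ and a regret $g$ for one arm is Lattimore's Pareto frontier \cite{lattimore2015}.
Randomly scheduled tests at many scales come from non-stationary bandits \cite{auer2019,wei2021}.
Qian and Wei \cite{qian2026} and Zhang \cite{zhang2026} pay for exploration with the gains that it produces.
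Zhang's algorithm for switching regret is the closest to our inner algorithm: it also updates a main learner on a random subset of the rounds, and challenges it on dyadic intervals.
Our forecaster combines fixed share \cite{herbster1998,auer2002}, nested exponential weights \cite{martin2022} and a variant of implicit exploration \cite{neu2015}.
The outer algorithm is a form of weighted majority \cite{littlestone1994}.

Our lower bound hides a solution without changing the law of the data, an idea known elsewhere as quiet planting \cite{krzakala2009}.
Its combinatorial part is in the spirit of the duality between spread measures and covers \cite{frankston2021} and of the container method \cite{balogh2015,saxton2015}.
The proofs below rely only on textbook inequalities and the minimax theorem.

\section{Problem formulation}

\subsection{Online-within-online adversarial MAB with general task similarity}

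The game has $S$ episodes of $T$ rounds, and arms $0,1,\dots,d$.
Arm $0$ is the \emph{baseline}, for example the standard treatment in a medical application.
When episode $s$ begins, the adversary fixes all of its losses $f_{s,t,i}\in[0,1]$.
It may randomize, and may use the arms and losses of earlier episodes.
We call it \emph{oblivious} if it fixes all losses before the game.
In round $t$ the learner plays an arm $y_{s,t}$ and observes only $f_{s,t,y_{s,t}}$.
Write $F_{s,i}=\sum_t f_{s,t,i}$ and $[d]=\{1,\dots,d\}$.

\begin{definition}
The total regret against $u\in[d]^S$ is
\[
\Reg(u)=\sum_{s=1}^S\Big(\sum_{t=1}^T f_{s,t,y_{s,t}}-\min\{F_{s,0},F_{s,u_s}\}\Big).
\]
The minimax regret of a nonempty class $\cU\subseteq[d]^S$ is
\[
\cR(\cU)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \E\max_{u\in\cU}\Reg(u).
\]
Restricting the supremum to oblivious adversaries defines $\cR^{\rm obl}(\cU)\le\cR(\cU)$.
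\end{definition}

If the sequence of true best arms lies in $\cU$, then $\max_{u\in\cU}\Reg(u)$ is the total regret of \cite{osadchiy2022}.
We do not require the adversary to respect $\cU$.
To apply our upper bounds to a problem without a baseline, let arm $0$ be a copy of arm $1$.

Throughout, $\iota=\lceil\log_2(4SdT)\rceil$.
The letter $C$ denotes a universal constant that may change from line to line, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$.

\subsection{Bracketing complexity}

Let $\cX=[S]\times[d]$ be the set of cells.
We identify a sequence $u$ with the set $\{(s,u_s):s\in[S]\}$.

\begin{definition}
Let $A\subseteq\cX$ and $w,m\ge0$.
A \emph{$(w,m)$-bracketing of $\cU$ on $A$} is a family $\cF$ of subsets of $A$, each of size at most $w$, such that for every $u\in\cU$ some $B\in\cF$ has $|(u\cap A)\setminus B|\le m$.
The \emph{bracketing entropy} $H_A(w,m)$ is the least value of $\ln|\cF|$, or $\infty$ if no such family exists.
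\end{definition}

\begin{definition}
The cost of a nonempty region $A$ at scale $g$, and the \emph{bracketing complexity} of $\cU$, are
\[
\cost_g(A)=\min_{w,m\ge0}\Big\{\frac{Tw}{g}+gm+\sqrt{T|A|H_A(w,m)}\Big\},\qquad
\cC(\cU)=\max_{\sqrt T\le g\le T}\ \min_{\cP}\sum_{A\in\cP}\cost_g(A),
\]
where $\cP$ ranges over partitions of $\cX$.
\end{definition}

The scale $g$ stands for the advantage of an arm over one episode.
Watching an arm closely enough to catch this advantage costs $T/g$, which gives the first term.
Missing it costs $g$, which gives the second.
The third term is the price of finding a correct bracket by exploring $A$ at a uniform rate.
The partition lets different regions be explored at different rates.

Taking $g=\sqrt T$ shows that $\cC(\cU)\ge S\sqrt T$, because a bracketing needs $w+m\ge|u\cap A|$.
In the other direction, $\cost_g(\cX)\le gS$ and $\min\{gS,Tw/g\}\le\sqrt{STw}$.
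Hence, for every $w$,
\begin{equation}\label{eq:simple}
\cC(\cU)\le\max_g\cost_g(\cX)\le\sqrt{STw}+\sqrt{dST\,H_\cX(w,0)} .
\end{equation}

\section{Proposed algorithm}

The algorithm works with the scales $\cG=\{T,T/2,T/4,\dots\}\cap[\sqrt T,T]$, of which there are at most $\iota$.
Before each episode, the outer algorithm gives every pair $(g,i)\in\cG\times[d]$ a \emph{shortlist weight} $a_{g,i}\in[0,1]$ and an \emph{audit probability} $q_{g,i}\in(0,1]$.
The inner algorithm plays the episode, and \emph{flags} audited arms that outperform it.
The outer algorithm then promotes the brackets that contain a flagged arm.
We use the parameters
\[
K=C_1\iota,\qquad \kappa=C_2\iota^3,\qquad \Lambda=C_3\iota^3,\qquad \beta_g=\Lambda T/g^2,
\]
where $C_1,C_2,C_3\ge1$ are large universal constants, chosen in this order.

\subsection{A multi-scale forecaster}

We first need a forecaster that tracks different competitors with different precision.
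It is given at most $d\iota+1$ \emph{agents} $e$, each with a scale $g_e\in\cG$.
Before each round, every agent proposes a distribution over arms, with mean loss $f_{t,e}$.
In each round the forecaster is \emph{called} with conditional probability $1/3$, and only then does it play and receive feedback.

The forecaster uses a tree whose leaves are the agents.
There is one internal node $\nu$ for each scale $g_\nu$ that occurs among the agents, and the root has the smallest scale.
The children of $\nu$ are the agents of scale $g_\nu$ and the node of the next larger scale, if there is one.
Node $\nu$ keeps a distribution $x_\nu$ over its $n_\nu$ children, which is initially uniform.

\begin{algorithm}[ht]
\caption{One round of the nested forecaster.}\label{alg:nested}
\begin{algorithmic}[1]
\State \textbf{Propose:} walk down from the root according to the $x_\nu$, then follow the agent reached.
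\State For each vertex $\nu$, let $P_\nu$ be $1/3$ times the probability that the walk visits $\nu$.
\State Set $\lambda_e=0$ for all agents $e$.
\State If called, with agent $e$ reached and loss $\tilde f$ observed, set $\lambda_e=g_e\ln\big(1+\tilde f/(g_eP_e)\big)$.
\State From the bottom up, set $\lambda_\nu=-g_\nu\ln\sum_{\nu'}x_{\nu,\nu'}\exp(-\lambda_{\nu'}/g_\nu)$, summing over children $\nu'$.
\State \textbf{Update:} $x_{\nu,\nu'}\gets\frac{T}{T+1}\,x_{\nu,\nu'}\exp\big((\lambda_\nu-\lambda_{\nu'})/g_\nu\big)+\frac1{(T+1)n_\nu}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:nested}
Let $\bar f_t$ be the mean loss of the forecaster's proposal.
With probability at least $1-2^{-5\iota}$, for all intervals $I\subseteq[T]$ and all agents $e$,
\[
\sum_{t\in I}(\bar f_t-f_{t,e})\le C\iota g_e+C\sum_{e'}\frac{T}{g_{e'}} .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Each node trails each of its children by at most $C\iota g_\nu$, and the scales along a path grow geometrically.
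See Appendix~\ref{app:nested}.
\end{proof}

\subsection{Inner algorithm}

For $0\le l\le\lceil\log_2T\rceil$, a \emph{window} of level $l$ is a nonempty set of the form $\{k2^l+1,\dots,(k+1)2^l\}\cap[T]$, with $k$ an integer.
There are at most $\iota$ levels, and $[T]$ is itself a window.
Algorithm~\ref{alg:inner} runs a main forecaster, a challenger, and tests that compare audited arms with the main forecaster.

\begin{algorithm}[ht]
\caption{Inner algorithm, with inputs $a_{g,i}$ and $q_{g,i}$.}\label{alg:inner}
\begin{algorithmic}[1]
\State Let $\gamma=\sqrt T+\sum_{g,i}(\kappa a_{g,i}+q_{g,i})T/g$. If $\gamma>T$, play arm $0$ throughout, flag nothing, and stop.
\State Call $g\in\cG$ \emph{active} if $g\ge\gamma$. Let $g_0$ be the smallest active scale.
\State Draw independent sets $Z,Z'$. Each contains every pair $(g,i)$ with $g$ active independently, with probability $1-\exp(-\kappa a_{g,i})$.
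\State Start the \emph{main} forecaster. Its agents are arm $0$ at scale $g_0$, and arm $i$ at scale $g$ for $(g,i)\in Z$.
\State Start the \emph{challenger} forecaster. Its agents are the main proposal at scale $g_0$, and arm $i$ at scale $g$ for $(g,i)\in Z'$.
\State Independently, for each active $g$, \emph{audit} a random set of at most $1+\sum_iq_{g,i}$ pairs $(g,i)$, so that $(g,i)$ is audited with probability $q_{g,i}$.
\State For each audited $(g,i)$ and each window of a level $l$ with $2^l\ge g$, schedule a \emph{test} on that window, with rate $\rho=2^l/(36g^2)$ and initial score $0$.
\For{$t=1,\dots,T$}
\State Make one choice: call the main forecaster or the challenger with probability $1/3$ each, or call a running test with probability $\rho$ each and play its arm. With the remaining probability, play the main proposal and discard the feedback.
\State Let $\tilde f$ be the observed loss. Add $3\tilde f\,\ind{\text{main called}}-\tilde f\,\ind{\text{this test called}}/\rho$ to the score of each running test. Update both forecasters.
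\State Stop every test whose score is at most $-7K\iota g$.
\State \textbf{Flag} $(g,i)$ if one of its tests completes its window with score at least $5Kg$.
\EndFor
\end{algorithmic}
\end{algorithm}

The audited set can be drawn by placing intervals of lengths $q_{g,i}$ end to end, and selecting those that meet a uniformly shifted copy of $\mathbb Z$.
The rates of the running tests always sum to at most $1/3$ (Appendix~\ref{app:inner}).
The next lemma bounds the regret of an episode by a linear function of the flag probabilities.
It takes the place of best arm identification.

\begin{lemma}\label{lem:inner}
Fix the losses of one episode, and define $\pi_{g,i}\in[0,1]$ by $\Prob((g,i)\text{ is flagged})=q_{g,i}\pi_{g,i}$.
For every $j\in[d]$,
\[
\E\sum_tf_{t,y_t}-\min\{F_0,F_j\}\le
6K\Big[\Lambda\sqrt T+\sum_{g\in\cG}g\Big(\pi_{g,j}-2\sum_ia_{g,i}\pi_{g,i}+\beta_g\sum_i(a_{g,i}+q_{g,i})\Big)\Big].
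\]
\end{lemma}
\begin{proof}[Proof sketch]
An audited arm that beats the main forecaster by $6Kg$ is flagged, which gives the term $\pi_{g,j}$.
On any window, the arms that beat it by $4Kg$ were all missed by $Z$, so their total weight is $O(\iota/\kappa)$.
The independent sample $Z'$ therefore contains one of them with probability at least $\kappa/(C\iota)$ times their weight.
The challenger then gains on that window, which gives the negative term.
See Appendix~\ref{app:inner}.
\end{proof}

\subsection{Meta-learning the shortlists}

For each $g\in\cG$ the learner is given a partition $\cP_g$ of $\cX$.
For each $A\in\cP_g$ it is given a nonempty family $\cF_{g,A}$ of subsets of $A$.
One copy of Algorithm~\ref{alg:outer} runs for each pair $(g,A)$, and supplies the inputs at scale $g$ for the cells of $A$.
We write $B_s=\{i:(s,i)\in B\}$.

\begin{algorithm}[ht]
\caption{Outer algorithm for scale $g$, region $A$ and family $\cF$.}\label{alg:outer}
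\begin{algorithmic}[1]
\State If $g^2\ln|\cF|>T|A|$, replace $\cF$ by $\{A\}$.
\State Set $H=\ln|\cF|$ and $q=\max\big\{g\sqrt{H/(T|A|)},\,1/(SdT)\big\}$. Set $W(B)=1$ for all $B\in\cF$.
\For{$s=1,\dots,S$}
\State Let $\tilde B_s=B_s$ if $\beta_g|B_s|\le1$, and $\tilde B_s=\emptyset$ otherwise.
\State For $(s,i)\in A$, \textbf{set} $q_{g,i}=q$ and $a_{g,i}=\sum_{B:\,i\in\tilde B_s}W(B)\big/\sum_BW(B)$.
\State \textbf{Observe} $X_s(B)=\ind{(g,i)\text{ is flagged for some }i\in\tilde B_s}$.
\State $W(B)\gets W(B)\,2^{X_s(B)}\exp(-q\beta_g|\tilde B_s|)$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a cell $c=(s,i)$, let $a_c$ and $\pi_c$ be the values of $a_{g,i}$ and $\pi_{g,i}$ in episode $s$.
They are determined by the past and by the losses of that episode.

\begin{lemma}\label{lem:outer}
With $\cF$, $H$ and $q$ as set in Algorithm~\ref{alg:outer},
\[
\E\max_{u\in[d]^S,\,B\in\cF}\Big\{\sum_{c\in u\cap A}\pi_c-2\sum_{c\in A}a_c\pi_c+\beta_g\sum_{c\in A}a_c-|(u\cap A)\setminus B|-3\beta_g|B|\Big\}\le\frac{4H}{q}.
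\]
\end{lemma}
\begin{proof}[Proof sketch]
Compare the weight of $B$ with the total weight, and replace flags by their conditional probabilities.
See Appendix~\ref{app:outer}.
\end{proof}

\subsection{Total regret upper bound}

Summing Lemma~\ref{lem:inner} over episodes and applying Lemma~\ref{lem:outer} gives the following bound (Appendix~\ref{app:outer}).

\begin{theorem}[Regret upper bound]\label{thm:upper}
For $u\in[d]^S$ let
\[
\mathrm{App}(u)=\sum_{g\in\cG}\sum_{A\in\cP_g}\min_{B\in\cF_{g,A}}\Big\{\frac{T|B|}g+g\,|(u\cap A)\setminus B|\Big\}.
\]
Against every adversary, the algorithm satisfies
\[
\E\max_{u\in[d]^S}\big\{\Reg(u)-C\iota^4\mathrm{App}(u)\big\}
\le C\iota^4\Big(S\sqrt T+\sum_{g\in\cG}\sum_{A\in\cP_g}\sqrt{T|A|\ln|\cF_{g,A}|}\Big).
\]
\end{theorem}

\section{Lower bound}\label{sec:lower}

We show that any learner with small regret yields a cheap bracketing.
Fix a class $\cU$, a number $R\in(0,ST]$, and a learner with $\E\max_{u\in\cU}\Reg(u)\le R$ against every adversary.
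Fix $g\in[\sqrt T,T]$ and set
\begin{equation}\label{eq:params}
\Delta=\frac g{4T},\qquad p=\frac T{16g^2},\qquad m=\frac{65\,\iota R}{g},\qquad w_0=\frac{1024\,m}{p},\qquad h_0=8\ln2 .
\end{equation}
In all our constructions arm $0$ has loss $1/2$.
Every cell is \emph{good} or \emph{bad}, and its losses are independent Bernoulli variables with mean $1/2-\Delta$ or $1/2+\Delta$, respectively.

\subsection{The exploration profile}

The \emph{null} adversary makes each cell good with probability $p$, independently.
Let $N_c$ be the number of pulls of cell $c$.
The learner's \emph{exploration profile} is
\[
z_c=(g/T)^2\,\E_{\rm null}[N_c\mid c\text{ is bad}],\qquad z(L)=\sum_{c\in L}z_c .
\]

\begin{lemma}\label{lem:null}
Under the null adversary the learner's expected loss is at least $ST/2+Tz(\cX)/(8g)$.
Consequently $z(\cX)\le8gR/T$.
\end{lemma}
\begin{proof}[Proof sketch]
Good cells are too rare to repay the search for them. See Appendix~\ref{app:episode}.
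\end{proof}

\subsection{Planting a comparator}

A \emph{pattern} is a subset of some $u\in\cU$.

\begin{definition}
A nonempty set $L\subseteq\cX$ is \emph{$(n,h)$-spread} if there is a random pattern $v\subseteq L$ with $|v|\le n$ such that
\[
\Prob\big(|v\setminus B|\le n/(2\iota)\big)\le e^{-h}\qquad\text{for every }B\subseteq L\text{ with }|B|\le|L|/512 .
\]
\end{definition}

A good learner must explore every large spread set.

\begin{lemma}\label{lem:plant}
There is a universal constant $C_0$ with the following property.
If $L$ is $(n,h)$-spread with $n\ge m$, $|L|\ge w_0$ and $h\ge h_0$, then $h<C_0\,\iota m\,z(L)/|L|$.
\end{lemma}
\begin{proof}[Proof sketch]
The adversary draws $v$ and makes some of its cells good.
Using the posterior of $v$, it arranges that the learner's observations have exactly the null law, so the exploration profile does not change.
If $z(L)$ is small, little is learned about $v$.
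The adversary can then plant $m/(16\iota)$ cells in expectation, which forces regret above $R$.
See Appendix~\ref{app:plant}.
\end{proof}

\subsection{From spread sets to brackets}

The next lemma is purely combinatorial.

\begin{lemma}\label{lem:cover}
Let $A\subseteq\cX$, $m,w_0>0$ and $h\ge h_0$.
Suppose that no $L\subseteq A$ with $|L|\ge w_0$ is $(n,h)$-spread for any $n\ge m$.
Then $H_A(\iota w_0,m)\le2\iota^3h$.
If $h=h_0$, then $H_A(\iota w_0,m)=0$.
\end{lemma}
\begin{proof}[Proof sketch]
By the minimax theorem, a set that is not spread can be replaced by about $e^h$ much smaller sets, at the loss of a few cells of each pattern.
Iterate this step. See Appendix~\ref{app:cover}.
\end{proof}

\section{Minimax regret}

Call $\cU$ \emph{homogeneous} if the permutations of $\cX$ that preserve $\cU$ act transitively on $\cX$.
This holds, for example, if $\cU$ is invariant under cyclic shifts of time and under cyclic shifts of the arm labels.

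\begin{theorem}[Characterization]\label{thm:main}
For all $S,d,T\ge1$ and every nonempty $\cU\subseteq[d]^S$,
\[
\frac{\cC(\cU)}{C\iota^3}\ \le\ \cR(\cU)\ \le\ C\iota^5\,\cC(\cU).
\]
If $\cU$ is homogeneous, the same holds with $\max_{\sqrt T\le g\le T}\cost_g(\cX)$ in place of $\cC(\cU)$.
\end{theorem}
\begin{proof}[Proof sketch]
The upper bound follows from Theorem~\ref{thm:upper}.
For the lower bound, partition the cells by the order of magnitude of $z_c$, and apply Lemmas~\ref{lem:plant} and~\ref{lem:cover} to each part.
See Appendix~\ref{app:main}.
\end{proof}

The complexity $\cC(\cU)$ ignores the order of the episodes, so the minimax regret does too, up to logarithmic factors.
Also, every episode in the lower bound is a stochastic bandit.
Stochastic and adversarial losses within episodes therefore give the same minimax rate, for every class.

For oblivious adversaries one number decides whether meta-learning helps. Let
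\[
\varepsilon(\cU)=\inf\{\varepsilon>0:\ H_\cX(\varepsilon Sd,0)\le\varepsilon S\}.
\]
In words, $\cU$ can be covered by $e^{\varepsilon S}$ sequences of shortlists whose average length is at most $\varepsilon d$.

\begin{theorem}[Oblivious adversaries]\label{thm:obl}
If $T\ge d$, then every nonempty class satisfies
\[
\frac{\varepsilon(\cU)}{C\iota^5}\ \le\ \frac{\cR^{\rm obl}(\cU)}{S\sqrt{dT}}\ \le\ \frac{\cR(\cU)}{S\sqrt{dT}}\ \le\ C\iota^5\sqrt{\varepsilon(\cU)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:obl}.
When $S$ and $T$ are polynomial in $d$, meta-learning thus saves a factor $d^{\Omega(1)}$ if and only if $\varepsilon(\cU)\le d^{-\Omega(1)}$, against either adversary.

The following special cases are derived in Appendix~\ref{app:cor}, and compared with earlier bounds in Table~\ref{tab:rates}.

\begin{corollary}\label{cor:examples}\leavevmode
\begin{enumerate}
\item[(a)] Consider the setting of \cite{osadchiy2022} without the gap assumption, and let $\psi$ be the empirical distribution of the best arms.
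One algorithm has expected total regret $\tilde O(S\sqrt T\sum_i\sqrt{\psi_i}+d\sqrt{ST})$ for all $\psi$.
\item[(b)] Suppose that each of $M$ predictors proposes $k$ arms per episode, and that $\cU$ consists of the sequences consistent with some predictor.
Then $\cR(\cU)=\tilde O(S\sqrt{kT}+\sqrt{dST\ln M})$.
\item[(c)] Let $\tau$ divide $S$, let $k\le\min\{d,S/\tau\}$, and let $T\ge d$.
Let $\cU$ consist of the sequences that use at most $k$ arms and are constant on each of the $S/\tau$ consecutive blocks of $\tau$ episodes. Then
\[
\cR(\cU)=\tilde\Theta\Big(S\sqrt{T\min\{k,\lceil d/\tau\rceil\}}+\sqrt{kdST}\Big).
\]
\end{enumerate}
\end{corollary}

In (c), a learner that is told the $k$ arms has regret $\tilde O(S\sqrt{T\lceil k/\tau\rceil})$, as one sees by setting $d=k$.
It benefits from the small number of arms and from the slow changes together.
A meta-learner obtains only the better of the two benefits.
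The choice $k=\tau=\sqrt d$ gives the example in the introduction.

\begin{table}[t]
\caption{Total regret, with logarithmic factors omitted. Rows marked $\Theta$ are minimax rates.}\label{tab:rates}
\centering\small
\begin{tabular}{llll}
\toprule
Source & Similarity & Conditions & Total regret\\
\midrule
\cite{audibert2009}, restarted & any & none & $S\sqrt{dT}$\\
\cite{osadchiy2022} & $O(1)$ arms & gap, large $S$ and $T$ & $Sd^{1/4}\sqrt T$\\
\cite{khodak2023} & $k$ arms & gap, large $S$ and $T$ & $S\sqrt{kT}$\\
\cite{azizi2022} & $k$ arms & none & $Sk^{3/2}\sqrt T+(k^4d)^{1/3}S^{2/3}T$\\
\midrule
Theorem~\ref{thm:main} & any class $\cU$ & none & $\Theta(\cC(\cU))$\\
Corollary~\ref{cor:examples}(a) & distribution $\psi$ & none & $S\sqrt T\sum_i\sqrt{\psi_i}+d\sqrt{ST}$\\
Corollary~\ref{cor:examples}(b) & $M$ list predictors & none & $S\sqrt{kT}+\sqrt{dST\ln M}$\\
Corollary~\ref{cor:examples}(c) & $k$ arms & $T\ge d$, $k\le S$ & $\Theta(S\sqrt{kT}+\sqrt{kdST})$\\
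\bottomrule
\end{tabular}
\end{table}

\section{Summary}

We determined the minimax regret of online meta-learning in adversarial MAB, up to logarithmic factors, for every class of best-arm sequences.
It is governed by the number and the size of the shortlists needed to cover the class.
Neither a gap nor best arm identification is required.

Several questions remain.
Our matching lower bound uses the baseline arm, adaptivity between episodes, and the freedom to place best arms outside the class.
For oblivious adversaries, Theorem~\ref{thm:obl} determines the saving only up to a square.
We have not optimized the logarithmic factors.
Finally, the running time is polynomial in the number of brackets, which can be exponentially large, and efficient versions for structured classes would be of interest.

\appendix

\section{Notations}

We write $\KL$ for relative entropy, $\MI$ for mutual information, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$.
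An event is \emph{likely} if it fails with probability at most $\delta=2^{-4\iota}$.
Note that $\iota^3dT\delta\le1$.

We use Freedman's inequality \cite{freedman1975} in the following form.
Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $V$.
Then, with probability at least $1-\delta'$, all partial sums have absolute value at most $C(\sqrt{V\ln(2/\delta')}+b\ln(2/\delta'))$.
In particular, if adapted variables in $[0,b]$ have conditional means summing to at most $\mu$, then with the same probability their sum is at most $2\mu+Cb\ln(2/\delta')$.
Every union bound in Appendices~\ref{app:nested} and~\ref{app:inner} is over $2^{O(\iota)}$ events, so $\ln(2/\delta')=O(\iota)$ suffices.

\section{Regret of the nested forecaster (proof of Lemma~\ref{lem:nested})}\label{app:nested}

\paragraph{Nodes track their children.}
At all times $1/((T+1)n_\nu)\le x_{\nu,\nu'}\le1$.
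In each round $\ln x_{\nu,\nu'}$ grows by at least $(\lambda_\nu-\lambda_{\nu'})/g_\nu-1/T$.
So $\sum_{t\in I}(\lambda_{t,\nu}-\lambda_{t,\nu'})\le C\iota g_\nu$ on every interval $I$.
The scales of the nodes above $e$ sum to at most $2g_e$. Therefore
\begin{equation}\label{eq:n1}
\sum_{t\in I}(\lambda_{t,\rm root}-\lambda_{t,e})\le C\iota g_e .
\end{equation}

\paragraph{The leaves are optimistic.}
Given the past, $\E\exp(\lambda_{t,e}/g_e)=1+f_{t,e}/g_e\le\exp(f_{t,e}/g_e)$.
By Markov's inequality and a union bound, with probability at least $1-2^{-5\iota}/3$,
\begin{equation}\label{eq:n2}
\sum_{t\in I}(\lambda_{t,e}-f_{t,e})\le C\iota g_e\qquad\text{for all $I$ and $e$.}
\end{equation}

\paragraph{The root is nearly unbiased.}
Consider a round in which the forecaster is called, reaches $e$, and observes $\tilde f$.
Put $\zeta=2\sum1/(g_\nu P_{\nu'})$, where the sum is over the edges $(\nu,\nu')$ of the walk.
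We claim that
\begin{equation}\label{eq:n3}
\tilde f-\lambda_{\rm root}/3\le\min\{1,\zeta\}.
\end{equation}
This is clear if $\tilde f=0$, so let $\tilde f>0$.
All vertices off the walk have $\lambda=0$.
Using $1-e^{-y}\ge y/(1+y)$, each edge of the walk satisfies
\[
\lambda_\nu\ge g_\nu x_{\nu,\nu'}\big(1-e^{-\lambda_{\nu'}/g_\nu}\big)\ge\frac{x_{\nu,\nu'}\lambda_{\nu'}}{1+\lambda_{\nu'}/g_\nu},
\qquad\text{that is,}\qquad
\frac1{P_\nu\lambda_\nu}\le\frac1{P_{\nu'}\lambda_{\nu'}}+\frac1{g_\nu P_{\nu'}} .
\]
At the leaf, $\ln(1+y)\ge y/(1+y)$ gives $1/(P_e\lambda_e)\le1/\tilde f+1/(g_eP_e)$.
Since $P_{\rm root}=1/3$, adding these inequalities gives $3/\lambda_{\rm root}\le1/\tilde f+\zeta$.
Thus $\tilde f-\lambda_{\rm root}/3\le\tilde f^2\zeta/(1+\tilde f\zeta)$, which proves \eqref{eq:n3}.

Set $\tilde f_t=\zeta_t=0$ when the forecaster is not called.
Each internal node has at least one leaf child and at most one internal child.
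So the conditional mean of $\zeta_t$ is $2\sum_\nu n_\nu/g_\nu\le4\sum_{e'}1/g_{e'}$.
The conditional mean of $3\tilde f_t$ is $\bar f_t$.
By Freedman's inequality, with probability at least $1-2\cdot2^{-5\iota}/3$,
\[
\sum_{t=1}^T\min\{1,\zeta_t\}\le8\sum_{e'}\frac T{g_{e'}}+C\iota,
\qquad\text{and}\qquad
\sum_{t\in I}(\bar f_t-3\tilde f_t)\le C\iota\sqrt T\quad\text{for all }I.
\]
Combining these with \eqref{eq:n1}, \eqref{eq:n2}, \eqref{eq:n3} and $g_e\ge\sqrt T$ proves the lemma. \qed

\section{Analysis of the inner algorithm (proof of Lemma~\ref{lem:inner})}\label{app:inner}

If $\gamma>T$, the regret is less than $\gamma$ and $\pi=0$, so the bound holds.
Otherwise $\sqrt T\le\gamma\le g_0<2\gamma$.
Inactive scales have $\pi_{g,i}=0$, and from now on $g$ ranges over active scales.

The running tests of one audited pair have total rate at most $4T/(36g^2)$.
Moreover $\sum_{\text{audited}}T/g\le\gamma+2T/g_0\le3g_0$.
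Hence the total rate is at most $3g_0/(9g_0)=1/3$, and the algorithm is well defined.

Let $b_t$ and $b'_t$ be the mean losses of the proposals of the main forecaster and the challenger. Define
\[
\Gamma_I(i)=\sum_{t\in I}(b_t-f_{t,i}),\qquad
D_{g,I}=\{i\in[d]:\Gamma_I(i)\ge4Kg\},\qquad
D_g=\bigcup_{\text{windows }I}D_{g,I},
\]
and write $a_g(D)=\sum_{i\in D}a_{g,i}$.
The main forecaster is called with probability $1/3$ regardless of everything else, and uses only its own feedback.
So $(Z,b_1,\dots,b_T)$ is independent of $Z'$ and of the audited set.
For every arm $j$, including $j=0$,
\begin{equation}\label{eq:decomp}
\E\sum_tf_{t,y_t}-F_j=\E\,\Gamma_{[T]}(j)-\frac13\E\sum_t(b_t-b'_t)+\E\sum_{\text{tests}}\ \sum_{t:\text{ running}}\rho\,(f_{t,i}-b_t).
\end{equation}

\paragraph{Four likely events.}
If $C_1$ is large enough, then each of the following events is likely, for any value of $C_2$.
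\begin{enumerate}
\item[(E1)] $\Gamma_I(i)\le Kg$ for all intervals $I$ and all $(g,i)\in Z\cup\{(g_0,0)\}$.
\item[(E2)] For all intervals $I$, we have $\sum_{t\in I}(b'_t-b_t)\le Kg_0$, and $\sum_{t\in I}(b'_t-f_{t,i})\le Kg$ for all $(g,i)\in Z'$.
\item[(E3)] $\kappa\,a_g(D_{g,I})\le C\iota$ for all $g$ and all windows $I$.
\item[(E4)] After every round in which a test of $(g,i)$ runs, its score is within $Kg$ of $\Gamma_{I'}(i)$, where $I'$ is the elapsed part of its window.
\end{enumerate}
Indeed, $\sum_{(g,i)\in Z}T/g$ is a sum of independent terms in $[0,g_0]$ with mean at most $g_0$.
It is at most $C\iota g_0$ with probability $1-2^{-5\iota}$, and the same holds for $Z'$.
Lemma~\ref{lem:nested} now gives (E1) and (E2).

For (E3), note that $D_{g,I}$ is one of the at most $d+1$ sets of the form $\{i:\sum_{t\in I}f_{t,i}\le\theta\}$.
These sets are deterministic, because the losses of the episode are fixed.
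A deterministic set $D$ is missed by $Z$ at scale $g$ with probability $e^{-\kappa a_g(D)}$.
On (E1) the set $D_{g,I}$ is missed, so a union bound gives (E3).

For (E4), the score increments have conditional means $b_t-f_{t,i}$ and absolute values at most $3+1/\rho\le39g$.
Their conditional variances sum to at most $3T+2^l/\rho\le39g^2$.
Freedman's inequality gives (E4), even conditionally on the audited set.

\paragraph{Flags.}
Suppose that (E4) holds and that $(g,i)$ is audited.
If $(g,i)$ is flagged, then $i\in D_g$.

In the other direction, suppose $\Gamma_{[T]}(i)\ge6Kg$.
Take a window $I$ of least level with $\Gamma_I(i)\ge6Kg$.
It has length at least $g$, so it carries a test.
Every proper suffix of $I$ is a disjoint union of at most $\iota$ windows of lower level, and so has $\Gamma$-value at most $6K\iota g$.
Hence every nonempty prefix has $\Gamma$-value at least $6Kg-6K\iota g$.
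The test is never stopped, and it ends with score at least $5Kg$.
So $(g,i)$ is flagged.

Since the main forecaster is independent of the audited set, we obtain
\begin{equation}\label{eq:flags}
\Prob(\Gamma_{[T]}(i)\ge6Kg)-\delta\ \le\ \pi_{g,i}\ \le\ \Prob(i\in D_g)+\delta .
\end{equation}

\paragraph{The first term of \eqref{eq:decomp}.}
Every $y\le T$ satisfies $y\le6Kg_0+\sum_g6Kg\,\ind{y\ge6Kg}$.
Using \eqref{eq:flags} for $j\in[d]$, and (E1) for arm $0$, we get
\begin{equation}\label{eq:t1}
\E\,\Gamma_{[T]}(j)\le C\iota g_0+6K\sum_gg\,\pi_{g,j},\qquad \E\,\Gamma_{[T]}(0)\le C\iota g_0 .
\end{equation}

\paragraph{The second term.}
Fix a scale $g$ and a level $l$.
At most $T/(4Kg)$ windows $I$ of level $l$ have $D_{g,I}\neq\emptyset$.
Let $N$ count those for which some $i\in D_{g,I}$ has $(g,i)\in Z'$.
Split $[T]$ into these $N$ windows and at most $N+1$ other intervals.
On (E2),
\[
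\sum_t(b_t-b'_t)\ge3NKg-(N+1)Kg_0\ge2NKg-Kg_0 .
\]
Off (E2), the left side is smaller than the right side by at most $2T$.
Now condition on the main forecaster.
On (E3), the inequality $1-e^{-y}\ge y/(1+y)$ gives
\[
\E[N\mid b_1,\dots,b_T]=\sum_{I\text{ of level }l}\big(1-e^{-\kappa a_g(D_{g,I})}\big)\ge\frac\kappa{C'\iota}\sum_{I\text{ of level }l}a_g(D_{g,I}),
\]
where $C'$ does not depend on $C_2$.
The failures of (E2) and (E3) cost at most $C\kappa dT\delta\le C$ in expectation, so
\[
\E\sum_t(b_t-b'_t)\ge\frac{2K\kappa}{C'\iota}\,g\,\E\sum_{I\text{ of level }l}a_g(D_{g,I})-C\iota g_0 .
\]
Average this over the at most $\iota^2$ pairs $(g,l)$, take $C_2\ge18C'$, and apply \eqref{eq:flags}. The result is
\begin{equation}\label{eq:t2}
\frac13\E\sum_t(b_t-b'_t)\ge12K\sum_gg\,\E\,a_g(D_g)-C\iota g_0\ge12K\sum_{g,i}g\,a_{g,i}\pi_{g,i}-C\iota g_0 .
\end{equation}

\paragraph{The third term.}
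By optional stopping, one test contributes $-\rho$ times its expected final score.
The final score is at least $-7K\iota g-1/\rho$.
So the contribution is at most $7K\iota g\rho+1\le C\iota^22^l/g$.
There are $\lceil T/2^l\rceil\le3T/2^l$ windows of level $l$.
Hence the third term is at most $C\iota^3\sum_{g,i}q_{g,i}T/g$.

\medskip
Insert this bound, \eqref{eq:t1} and \eqref{eq:t2} into \eqref{eq:decomp}.
Since $g_0<2\gamma$, the terms that do not involve $\pi$ sum to at most $C\iota^4\big(\sqrt T+\sum_{g\in\cG}\sum_i(a_{g,i}+q_{g,i})T/g\big)$.
As $g\beta_g=\Lambda T/g$, the lemma follows for large $C_3$. \qed

\section{Analysis of the outer algorithm (proofs of Lemma~\ref{lem:outer} and Theorem~\ref{thm:upper})}\label{app:outer}

Let $\E_s$ denote expectation given the earlier episodes and the losses of episode $s$.

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
The first line of Algorithm~\ref{alg:outer} ensures $q\le1$, so $q\beta_g|\tilde B_s|\le1$.
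For $y\in[0,1]$ and $X\in\{0,1\}$ we have $2^Xe^{-y}\le1+X-y/2$.
Also, $X_s(B)$ is at most the number of flagged arms in $\tilde B_s$.
Hence the logarithm of the total weight starts at $H$ and grows during the game by at most
\[
Q=\sum_{c\in A}a_c\big(\ind{c\text{ is flagged at scale }g}-q\beta_g/2\big).
\]
Comparing with the final weight of $B$ gives
\[
\ln2\sum_sX_s(B)\le H+Q+q\beta_g|B| .
\]

Let $M=\max_{B}\sum_s\big(\frac12\E_sX_s(B)-X_s(B)\ln2\big)$.
Since $\E_s2^{-X_s(B)}\le\exp(-\frac12\E_sX_s(B))$, we have $\E e^M\le|\cF|$, and therefore $\E M\le H$.

If $u_s\in\tilde B_s$, then $q\pi_{(s,u_s)}\le\E_sX_s(B)$.
At most $\beta_g|B|$ episodes have $\tilde B_s\ne B_s$.
So for all $u$ and $B$,
\[
\sum_{c\in u\cap A}\pi_c\le|(u\cap A)\setminus B|+\beta_g|B|+\frac2q\big(M+H+Q+q\beta_g|B|\big).
\]
The maximum in the lemma is thus at most
\[
\frac2q(M+H)+\Big(\frac{2Q}q-2\sum_{c\in A}a_c\pi_c+\beta_g\sum_{c\in A}a_c\Big).
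\]
The last parenthesis has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace the learner's loss in each episode $s$ by its $\E_s$-expectation.
This changes $\Reg(u)$ by a mean-zero variable that does not depend on $u$.
Apply Lemma~\ref{lem:inner} with $j=u_s$, group the terms by $(g,A)$, and apply Lemma~\ref{lem:outer}.
Up to the common factor $6K$, we obtain the term $\Lambda S\sqrt T$ and, for each $(g,A)$, the terms
\[
\min_{B\in\cF}\Big\{g|(u\cap A)\setminus B|+\frac{3\Lambda T|B|}g\Big\}+\frac{4gH}q+\frac{\Lambda Tq|A|}g .
\]
The last two are together at most $(4+\Lambda)\sqrt{T|A|H}+\Lambda|A|/(gSd)$, and $\sum_{g,A}|A|/(gSd)\le2$.
If the family was replaced by $\{A\}$, the minimum equals $3\Lambda T|A|/g$, which is less than $3\Lambda\sqrt{T|A|\ln|\cF_{g,A}|}$.
Finally, $K\Lambda\le C\iota^4$.
\end{proof}

\section{A single stochastic episode (proof of Lemma~\ref{lem:null})}\label{app:episode}

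The \emph{transcript} is the record of played arms and observed losses.
After integrating out its private randomness, a learner is a map from transcripts to distributions over arms.
In this section we fix the transcript of the earlier episodes, and let $Y$ be the transcript of the current one.

Draw the types of the arms other than $i$ from any fixed law.
Let $P^+$ and $P^-$ be the laws of $Y$ when $i$ is good and bad, and put $z_i=(g/T)^2\E^-N_i$.
Since $\Delta\le1/4$, the two Bernoulli laws have divergence at most $16\Delta^2=(g/T)^2$.
The chain rule and convexity give $\KL(P^-\|P^+)\le z_i$.
The variational formula for $\KL$, applied to $-N_i/T$, gives $(1-1/e)\E^+N_i/T\le\E^-N_i/T+z_i$.
Since $g^2\ge T$, it follows that
\begin{equation}\label{eq:change}
\E^+N_i\le2\Big(1+\frac{g^2}T\Big)\E^-N_i\le\frac{\E^-N_i}{4p}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
By \eqref{eq:change}, under the null adversary the expected loss of the episode exceeds $T/2$ by
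\[
\Delta\sum_i\big((1-p)\E^-N_i-p\,\E^+N_i\big)\ge\frac\Delta2\sum_i\E^-N_i=\frac T{8g}\sum_iz_i .
\]
The types are independent of the earlier episodes, so averaging $z_i$ over their transcript gives $z_{(s,i)}$.
Sum over $s$.
The second claim follows because every comparator has loss at most $ST/2$.
\end{proof}

We also need to bound what an episode reveals about rare marks placed on good arms.

\begin{lemma}\label{lem:info}
Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$, and let arm $i$ be good if $U_i\le p$.
Let $\xi_i=\ind{U_i\le\alpha_i}$, where $0\le\alpha_i\le p$.
Then $\MI(\xi;Y)\le C\iota\sum_i\alpha_iz_i$.
\end{lemma}
\begin{proof}
As a function of $U$, the likelihood of $Y$ is a product over arms.
So the $U_i$ are independent given $Y$, and $\MI(\xi;Y)=\sum_i\MI(\xi_i;Y)$.

Fix $i$. Let $P=pP^++(1-p)P^-$ be the law of $Y$, and let $\phi=dP^+/dP\le1/p$.
Given $\xi_i=1$, the density of $Y$ with respect to $P$ is $\phi$.
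Given $\xi_i=0$, it is $(1-\alpha_i\phi)/(1-\alpha_i)$.
Bounding the second divergence by $\chi^2$, we get
\[
\MI(\xi_i;Y)\le\alpha_i\E_P[\phi\ln\phi-\phi+1]+\frac{\alpha_i^2}{1-\alpha_i}\E_P(\phi-1)^2 .
\]
We have $(\phi-1)^2\le(4/p)(\sqrt\phi-1)^2$.
We also have $\phi\ln\phi-\phi+1\le(2+\max\{0,\ln\phi\})(\sqrt\phi-1)^2$.
This inequality is standard (cf.\ \cite{birge1998}), and can be checked by differentiating twice in $\sqrt\phi$.
Thus
\[
\MI(\xi_i;Y)\le\alpha_i\big(10+\ln(1/p)\big)\,\mathrm{Hel}^2(P^+,P).
\]
By convexity, $\mathrm{Hel}^2(P^+,P)\le\mathrm{Hel}^2(P^+,P^-)\le z_i$. Finally, $1/p\le16T$.
\end{proof}

\section{Planting a comparator (proof of Lemma~\ref{lem:plant})}\label{app:plant}

\paragraph{The adversary.}
Before the game, draw the random pattern $v$ that witnesses that $L$ is spread.
Let $Y_s$ be the transcript of episode $s$, and let $Y=(Y_1,\dots,Y_S)$.
At the start of episode $s$, compute the posterior probability $\mu_c=\Prob(c\in v\mid Y_{<s})$ of each cell $c=(s,i)$.
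These sum to at most $1$ and vanish outside $L$.
Call $c$ \emph{heavy} if $\mu_c>2048n/|L|$, and put
\[
\alpha_i=\frac m{2n}\,\mu_{(s,i)}\,\ind{(s,i)\text{ is not heavy}} .
\]
Then $\alpha_i\le1024m/|L|\le p$ and $\sum_i\alpha_i\le1/2$.

For $U$ and $\xi$ as in Lemma~\ref{lem:info}, let $J(U)=i$ if $i$ is the only arm with $\xi_i=1$, and let $J(U)=0$ otherwise.
For uniform $U$, the probability $r_i$ of $J(U)=i$ lies in $[\alpha_i/2,\alpha_i]$. In particular $r_i\le\mu_{(s,i)}$.

If $v$ contains a cell $(s,i)$, the adversary sets $J_s=i$ with probability $r_i/\mu_{(s,i)}$.
In all other cases it sets $J_s=0$.
It then draws $U$ from the uniform law conditioned on $J(U)=J_s$, and makes arm $i$ good if $U_i\le p$.
By construction, if $J_s\ne0$ then the cell $(s,J_s)$ is good and belongs to $v$.

\paragraph{The transcript has the null law.}
Given only $Y_{<s}$, we have $\Prob(J_s=i\mid Y_{<s})=r_i$, so $U$ is uniform.
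By induction, $Y$ has exactly the same law as under the null adversary.
Given $Y_{<s}$, the transcript $Y_s$ depends on $v$ only through $J_s$, which is a function of $\xi$.
The chain rule, data processing and Lemma~\ref{lem:info} give
\begin{equation}\label{eq:leak}
\MI(v;Y)=\sum_s\MI(v;Y_s\mid Y_{<s})\le C\iota\,\frac m{|L|}\,z(L).
\end{equation}

\paragraph{Little information implies large regret.}
Suppose that $\MI(v;Y)\le h/8$.
Let $B\subseteq L$ be the set of heavy cells, which is a function of $Y$.
Since $\E\sum_c\mu_c=\E|v|\le n$, we have $\E|B|\le|L|/2048$.
Hence $\Prob(|B|>|L|/512)\le1/4$.

Let $\mathcal E$ be the event that $|B|\le|L|/512$ and $|v\setminus B|\le n/(2\iota)$.
If $v$ and $Y$ were independent, $\mathcal E$ would have probability at most $e^{-h}$.
Data processing gives $h\,\Prob(\mathcal E)-\ln2\le\MI(v;Y)$, so $\Prob(\mathcal E)\le1/4$.
It follows that $\E|v\setminus B|\ge n/(4\iota)$.

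Whether a cell of episode $s$ is heavy is determined by $Y_{<s}$. Therefore
\[
\E\,\#\{s:J_s\ne0\}\ge\frac m{4n}\E\sum_{c\notin B}\mu_c=\frac m{4n}\E|v\setminus B|\ge\frac m{16\iota}.
\]
Take $u\in\cU$ containing $v$.
In episode $s$ its comparator loss is at most $F_{s,J_s}$.
So its expected total loss is at most $ST/2-(g/4)\,m/(16\iota)$.
The learner's expected loss is at least $ST/2$, by Lemma~\ref{lem:null}.
The expected regret is then at least $gm/(64\iota)>R$, which is a contradiction.

Thus $h<8\,\MI(v;Y)$, and \eqref{eq:leak} proves the lemma. \qed

\section{From spread sets to brackets (proof of Lemma~\ref{lem:cover})}\label{app:cover}

\paragraph{Shrinking a set.}
Fix $n\ge m$ and $L\subseteq A$ with $|L|\ge w_0$.
Since $L$ is not $(n,h)$-spread, the minimax theorem gives a random set $B\subseteq L$ with $|B|\le|L|/512$ such that
\[
\Prob\big(|v\setminus B|\le n/(2\iota)\big)\ge e^{-h}\qquad\text{for every pattern $v\subseteq L$ with $|v|\le n$.}
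\]
Draw $\lceil e^hSd\rceil\le e^{h+\iota}$ independent copies of $B$.
For a given $v$, all of them fail with probability at most $e^{-Sd}$.
There are at most $2^{Sd}$ patterns, so some outcome works for every $v$.
Call its members the \emph{successors} of $L$.

\paragraph{Covering half of a pattern.}
Start from $A$, and pass to successors until the size drops below $w_0$.
This takes at most $\iota$ steps.
The terminal sets form a family $\cF_n$ with $\ln|\cF_n|\le\iota(h+\iota)$.
Let $v\subseteq A$ be a pattern with $|v|\le n$.
At each set $L$, choose a successor that works for the pattern $v\cap L$.
This leads to some $B\in\cF_n$ with $|v\setminus B|\le n/2$.

\paragraph{Covering a sequence.}
Apply this to $u\cap A$ with $n=S$, then to the uncovered part with $n=S/2$, and so on while $n\ge\max\{m,1\}$.
After at most $\iota$ stages, at most $m$ cells remain uncovered.
The unions of one set from each $\cF_n$ therefore form a $(\iota w_0,m)$-bracketing.
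Its log-cardinality is at most $\iota^2(h+\iota)\le2\iota^3h$.

\paragraph{The case $h=h_0$.}
Let $n=\lfloor m\rfloor+1$.
Take a maximal collection of disjoint patterns of size $n$ inside $A$, and let $L$ be their union.
By maximality, $|(u\cap A)\setminus L|\le m$ for every $u\in\cU$.
If $L\neq\emptyset$, let $v$ be a uniformly random member of the collection.
For $B\subseteq L$ with $|B|\le|L|/512$ we have $\E|v\cap B|\le n/512$, so $\Prob(|v\cap B|\ge n/2)\le1/256=e^{-h_0}$.
Then $L$ is $(n,h_0)$-spread, and the hypothesis forces $|L|<w_0$.
In either case $\{L\}$ is a $(\iota w_0,m)$-bracketing. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bound.}
For each $g\in\cG$, give the algorithm an optimal partition and optimal bracketings.
The bound follows from Theorem~\ref{thm:upper}, since $|\cG|\le\iota$ and $S\sqrt T\le\cC(\cU)$.

\paragraph{Lower bound.}
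Use the notation of Section~\ref{sec:lower}, and put $\hat z_c=C_0\iota m\,z_c$.
By Lemma~\ref{lem:null} and \eqref{eq:params},
\begin{equation}\label{eq:budget}
T\hat z(\cX)\le C\iota^2R^2,\qquad\frac{T\iota w_0}g+gm\le C\iota^2R .
\end{equation}
Let $h_r=2^rh_0$, and define
\[
A_0=\{c:\hat z_c\le h_0\},\qquad A_r=\{c:h_{r-1}<\hat z_c\le h_r\}\quad(r\ge1).
\]
Since $z_c\le T$ and $R\le ST$, at most $C\iota$ of these parts are nonempty.

Every nonempty $L\subseteq A_r$ has $\hat z(L)/|L|\le h_r$.
By Lemma~\ref{lem:plant}, the hypothesis of Lemma~\ref{lem:cover} holds for $A_r$ with $h=h_r$.
So $H_{A_0}(\iota w_0,m)=0$, and for $r\ge1$,
\[
|A_r|\,H_{A_r}(\iota w_0,m)\le2\iota^3h_r|A_r|\le4\iota^3\hat z(A_r).
\]
The Cauchy--Schwarz inequality and \eqref{eq:budget} now give
\[
\sum_r\cost_g(A_r)\le C\iota^3R+\sqrt{C\iota^4\,T\hat z(\cX)}\le C\iota^3R .
\]
This holds for every $g$, so $\cC(\cU)\le C\iota^3R$. Take the infimum over learners and $R$.

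\paragraph{Homogeneous classes.}
Let $h=\max\{h_0,\hat z(\cX)/(Sd)\}$.
If $L$ is $(n,h)$-spread, then so is its image $\sigma L$ under every symmetry $\sigma$ of $\cU$.
By transitivity, the average of $\hat z(\sigma L)/|L|$ over $\sigma$ is $\hat z(\cX)/(Sd)\le h$.
Lemma~\ref{lem:plant} thus rules out such a set when $n\ge m$ and $|L|\ge w_0$.
In both of its cases, Lemma~\ref{lem:cover} gives $Sd\,H_\cX(\iota w_0,m)\le2\iota^3\hat z(\cX)$.
By \eqref{eq:budget}, $\cost_g(\cX)\le C\iota^3R$.
The upper bound follows from $\cC(\cU)\le\max_g\cost_g(\cX)$. \qed

\section{Oblivious adversaries (proof of Theorem~\ref{thm:obl})}\label{app:obl}

By \eqref{eq:simple}, $\cC(\cU)\le2\sqrt{\varepsilon(\cU)}\,S\sqrt{dT}$, which gives the upper bound.

For the lower bound, let a learner have regret at most $R>0$ against every oblivious adversary.
Use the parameters \eqref{eq:params} with $g=\sqrt{dT}$.
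Suppose that $L$ is $(n,h)$-spread with $n\ge m$, $|L|\ge w_0$ and $h\ge h_0$.
We claim that $h<9\iota m$.

Modify the adversary of Appendix~\ref{app:plant} as follows.
Let $\mu_c=\Prob(c\in v\mid J_{<s})$, and define heavy cells and $\alpha_i$ as before.
If $(s,i)\in v$, set $J_s=i$ with probability $\alpha_i/\mu_{(s,i)}$. Otherwise set $J_s=0$.
Make arm $i\in[d]$ good exactly when $i=J_s$.
This adversary is oblivious.

Condition on $J_{<s}$ and $Y_{<s}$.
Then $J_s=i$ has probability $\alpha_i\le p$, and $J_s=0$ has probability at least $1/2$.
Write $\E_i$ for expectation given also $J_s=i$.
By \eqref{eq:change}, the expected loss of the episode exceeds $T/2$ by at least
\[
\Delta\sum_{i}\big(\tfrac12\E_0N_i-\alpha_i\E_iN_i\big)\ge0 .
\]
The last step of Appendix~\ref{app:plant} now applies with $J=(J_1,\dots,J_S)$ in place of $Y$.
It gives $h<8\,\MI(v;J)$.

Let $\bar m=\E\,\#\{s:J_s\ne0\}\le m/2$.
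The sequence $J$ is determined by $Sd$ indicators whose means sum to $\bar m$.
So its Shannon entropy is at most $\bar m\ln(eSd/\bar m)\le\iota m/2+1/e$.
Hence $h<4\iota m+8/e$.
Since $8/e<0.54\,h_0\le0.54\,h$, the claim follows.

Apply Lemma~\ref{lem:cover} with $A=\cX$ and $h=\max\{h_0,9\iota m\}$.
It gives $H_\cX(\iota w_0,m)\le C\iota^4m$, where $w_0=2^{14}md$.
Enlarge each bracket in all possible ways by at most $m$ cells.
This multiplies the number of brackets by at most $(Sd+1)^m$, so $H_\cX(C\iota md,0)\le C\iota^4m$.
Therefore
\[
\varepsilon(\cU)\le\frac{C\iota^4m}S\le\frac{C\iota^5R}{S\sqrt{dT}} . \tag*{\qed}
\]

\section{Special cases (proof of Corollary~\ref{cor:examples})}\label{app:cor}

\paragraph{(a)}
Let arm $0$ be a copy of arm $1$.
At every scale use the partition $\{\cX\}$ and the $2^d$ brackets $[S]\times D$, for $D\subseteq[d]$.
Let $u$ be the sequence of best arms.
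At scale $g$, the set $D=\{i:\psi_i\ge T/g^2\}$ shows that the contribution to $\mathrm{App}(u)$ is at most
\[
S\sum_i\min\{T/g,\ g\psi_i\}\le S\sqrt T\sum_i\sqrt{\psi_i}.
\]
Apply Theorem~\ref{thm:upper}.

\paragraph{(b)}
Each predictor is a bracket of size $Sk$. Apply \eqref{eq:simple} and Theorem~\ref{thm:main}.

\paragraph{(c)}
We have $H_\cX(Sk,0)\le k\ln d$ and $H_\cX(S,0)\le(S/\tau)\ln d$.
The better of the two resulting bounds in \eqref{eq:simple} gives the upper bound.

The class is invariant under relabeling the arms, permuting the blocks, and permuting the episodes within a block.
It is therefore homogeneous, and it suffices to bound $\cost_g(\cX)$ from below.

Let $b\le d$ be a positive integer.
Suppose that the episodes can be split into $r$ groups of size at most $2S/r$, so that $\cU$ contains every sequence that takes values in $[b]$ and is constant on each group.
We claim that
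\begin{equation}\label{eq:blocks}
\cost_{\sqrt{bT}}(\cX)\ge\tfrac14\min\big\{S\sqrt{bT},\ \sqrt{rdST}\big\}.
\end{equation}
Pairs $(w,m)$ with $w\ge Sb/4$ or $m\ge S/4$ cost at least $S\sqrt{bT}/4$.
For any other pair, let $u$ be uniform among these sequences, and let $|B|\le w$.
Then $|u\cap B|$ is a sum of $r$ independent terms in $[0,2S/r]$, with mean at most $S/4$.
By Hoeffding's inequality it reaches $3S/4$ with probability at most $e^{-r/8}$.
Hence $H_\cX(w,m)\ge r/8$, which proves \eqref{eq:blocks}.

Taking $b=d$ and $r=k$, with each group a union of blocks, gives the term $\sqrt{kdST}$.
Taking $b=\min\{k,\lceil d/\tau\rceil\}$ and $r=S/\tau$ gives the term $S\sqrt{bT}$ when $\tau\le d$.
When $\tau>d$ we have $b=1$, and this term follows from $\cC(\cU)\ge S\sqrt T$. \qed

\end{document}
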